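# Neither NTK nor μP: A Three-Quarter Law for the Optimal Feature Learning Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feature learning strength (FLS) of a network is the inverse of its output multiplier $c$. Yeom, Ha and Lee (2026) study two-layer ReLU networks on orthogonally separable Gaussian mixtures, with training stopped at a target risk. From an upper bound on the error, they predict an optimal multiplier $c_\star\propto n^{-2}h^{-1}$ for $n$ samples and width $h$. We prove a lower bound on the test error that holds for every $c>0$ and is sharp, including its constant. It applies in their model with fixed sample size, large dimension $d$, and widths up to nearly $d^2$. The smallest possible excess over the minimax error is of order $h^{-1/2}$, and it is reached only at $c_\star\asymp h^{-3/4}$. For balanced classes the prefactor grows like $\sqrt n$. Both exponents of the predicted law therefore fail in this regime. The mean-field ($\mu$P) scaling $c\asymp h^{-1}$ and the NTK scaling $c\asymp h^{-1/2}$ each leave a constant excess error.

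## 1. Introduction

Wide networks have two standard scalings. A multiplier $c\asymp h^{-1/2}$ leads to the neural tangent kernel, or NTK (Jacot et al., 2018). A multiplier $c\asymp h^{-1}$ leads to the mean-field or $\mu$P limit, in which features move (Mei et al., 2018; Yang & Hu, 2021). The second scaling is also the usual way to carry hyperparameters from a small model to a large one (Yang et al., 2021).

Yeom, Ha and Lee (2026), henceforth YHL, observe that test error is U-shaped in $c$. They explain this through an upper bound with an *over-alignment* term, which penalizes small $c$, and an *over-fitting* term, which penalizes large $c$. Differentiating the bound gives their transfer rule $c_\star\propto n^{-2}h^{-1}$, which agrees with $\mu$P in the width. However, the minimizer of an upper bound need not minimize the error. Locating the optimum requires a lower bound at every other value of $c$.

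**Contribution.** We ask how far this theory can be sharpened.

> **Q1.** What is the smallest test error that any FLS achieves at width $h$?
>
> **Q2.** Does the FLS that achieves it obey the proposed transfer rule?

For **Q1**, we show that the excess over the minimax error is

$$
(1+o(1))\left(\frac{C_1}{c^2h^2}+C_2\,c^2h\right)
$$

between the two standard scalings, with explicit $C_1,C_2>0$. Everywhere else it is polynomially larger than the minimum of this expression (Theorem 4.4). The best excess is thus $(2\sqrt{C_1C_2}+o(1))h^{-1/2}$.

For **Q2**, the answer is no. The optimal multiplier has order $h^{-3/4}$, the geometric mean of the two standard scalings (Corollary 4.5). If one tunes a small network and transfers by $c\propto1/h$, polynomial widening within our regime asymptotically removes at most half of the excess error (Corollary 4.6).

**Notation.** The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_0=\varphi(0)$. We write $\operatorname{av}[u_j]=h^{-1}\sum_{j\le h}u_j$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $h,d,c$. The symbol $\tilde O$ hides a fixed power of $\log h$, and *w.h.p.* means with probability $1-O(h^{-2})$.

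## 2. Related Work

**Output scale and generalization.** Chizat et al. (2019) show that a large multiplier linearizes training. Geiger et al. (2020) and Petrini et al. (2022) exhibit tasks on which feature learning hurts. A large random initial function also hurts (Nonnenmacher et al., 2020; Atanasov et al., 2023). Shang et al. (2024) determine how the initial scale shifts the threshold for benign overfitting. These works do not locate the optimal scale as a function of width.

**Intermediate scalings.** The closest technical precedent is Yu and Spiliopoulos (2021). For smooth activations, squared loss and $c=h^{-a}$, they expand the outputs on the training set. They find a deterministic correction of order $h^{a-1}$ and a random one of order $h^{1/2-a}$, which cross at $a=3/4$. That crossover is their observation. In their setting both corrections decay during training, they find no leading-order bias–variance trade-off, and their experiments favor $a=1$. We show that in the YHL model both corrections raise the *test* error, so that the crossover is the global optimum.

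**Hyperparameter transfer.** Hayou (2025) proves that the optimal learning rate of linear networks converges under $\mu$P. Ghosh et al. (2025) study rates of convergence of optimal hyperparameters and give numerical examples of slow transfer. In our example the $\mu$P-normalized optimum $hc_\star$ provably diverges.

**Tools.** We use balancedness (Du et al., 2018) and the monotonicity of activation patterns on orthogonally separable data (Phuong & Lampert, 2021; Min et al., 2024). Tracking the coefficient of each training point in each neuron follows Cao et al. (2022). The optimality of the sample-mean classifier is classical; see, for example, Mignacco et al. (2020).

## 3. Problem Formulation

### 3.1 Formulation

**Data model.** Fix $\gamma>0$ and labels $y_1,\dots,y_n$, of which $n_+\ge2$ are positive and $n_-\ge1$ are negative. Order them so that $y_1=y_2=1$. Draw independent inputs

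$$
x_i\sim\mathcal N(y_i\mu,\,I_d/d),\qquad \|\mu\|^2=\gamma/\sqrt d .
$$

The test pair $(x,y)$ follows the same law with a uniform label. Throughout, we condition on orthogonal separability, which is Assumption 4.1 of YHL:

$$
y_iy_k\,x_i\cdot x_k>0\qquad(i\ne k).
$$

Its probability tends to $\Phi(\gamma)^{n(n-1)/2}$ as $d\to\infty$.

The YHL mixture with signal $\kappa_0$ and noise level $\sigma_0$ takes this form after division by $\sigma_0\sqrt d$, with $\gamma=\kappa_0^2/(\sigma_0^2\sqrt d)$. This rescales $c$ by a factor independent of $n$ and $h$.

**Network and FLS.** Let $f(x)=\sum_{j\le h}v_j\sigma(w_j\cdot x)$, where $\sigma$ is the ReLU. We use the balanced initialization of YHL:

$$
w_j(0)=\alpha\omega_j,\qquad v_j(0)=s_j\|w_j(0)\|,
$$

with independent $\omega_j\sim\mathcal N(0,I_d/d)$ and uniform signs $s_j$. By homogeneity, the equivalent output multiplier is $c=\alpha^2$. Put $\rho=ch$.

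**Training.** Let $m_i=y_if(x_i)$ and $\hat L=n^{-1}\sum_i\log(1+e^{-m_i})$. Write $q(u)=1/(n(1+e^u))$ and $q_i=q(m_i)$. Gradient flow on both layers satisfies, for almost every $t$,

$$
\dot w_j=v_j\sum_iq_i\chi_{ji}\,y_ix_i,\qquad
\dot v_j=\sum_iq_iy_i\sigma(w_j\cdot x_i),\qquad
\chi_{ji}\in\partial\sigma(w_j\cdot x_i).
$$

We fix $\eta\in(0,\log2)$ and stop at $t_\eta=\inf\{t:\hat L\le\eta\}$.

**Regime.** Fix $\delta\in(0,1/2]$. All limits are as $h\to\infty$, uniformly over

$$
d\ge h^{1/2+\delta}.
$$

On a single task of large dimension, the results therefore cover all widths from a large constant up to $d^{2/(1+2\delta)}$.

### 3.2 Key definitions

Let $A=[y_1x_1,\dots,y_nx_n]$, and define

$$
K=A^\top A=I+\Gamma/\sqrt d,\qquad g_{ji}=\sqrt d\,\omega_j\cdot x_i,\qquad z=\sqrt d\,A^\top x,\qquad T=\sum_iz_i .
$$

The rule $\operatorname{sgn}T$ is the sample-mean classifier. Write $k\sim i$ if $k\ne i$ and $y_k=y_i$. Let $\Gamma_i=\sum_{k\sim i}\Gamma_{ik}$ and $\bar\Gamma=n^{-1}\sum_i\Gamma_i$.

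The flow conserves $v_j^2-\|w_j\|^2=0$. It also preserves the sign of $v_j$, because $|\dot v_j|\le|v_j|\max_i\|x_i\|$. Hence

$$
w_j=\alpha(\omega_j+s_jA\beta_j),\qquad v_j=\alpha s_jr_j,
$$

with $\beta_j(0)=0$ and $r_j>0$. Setting $p_{ji}=w_j\cdot x_i/\alpha$, we obtain the closed system

$$
\begin{aligned}
\dot\beta_{ji}&=r_jq_i\chi_{ji},&
r_j^2&=\|\omega_j\|^2+\frac{2s_j}{\sqrt d}\sum_iy_ig_{ji}\beta_{ji}+\beta_j^\top K\beta_j,\\
p_{ji}&=\frac{g_{ji}}{\sqrt d}+s_jy_i(K\beta_j)_i,\qquad&
m_i&=\rho\operatorname{av}[s_jy_ir_j\sigma(p_{ji})].
\end{aligned}\tag{1}
$$

If (1) has several solutions, fix any measurable choice that depends only on its inputs $K$ and $(s_j,g_j,\|\omega_j\|)_{j\le h}$.

**Definition 3.1 (Excess error).** With probabilities taken over the sample, the initialization and the test pair,

$$
R_h(c)=\Pr(\operatorname{sgn}f_{t_\eta}(x)\ne y)-\Pr(\operatorname{sgn}T\ne y).
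$$

**Definition 3.2 (Constants).** Let

$$
m=-\log(e^\eta-1),\qquad
J=\frac1{m^2}\int_0^m u\,\frac{1+e^u}{1+e^m}\,du,\qquad
P_0=\frac{\varphi(\gamma\sqrt n)}{\sqrt n}.
$$

Thus $m>0$ is the margin whose loss is $\eta$. Define

$$
D(u)=n_+-n_-+\frac12\sum_iy_iu_i^2+J\sum_i\Gamma_iu_i,\qquad S=\mathbb E\,D(u)^2 .
$$

In the expectation defining $S$, we take $u\sim\mathcal N(0,I-\mathbf 1\mathbf 1^\top/n)$. Independently, the entries $\Gamma_{ik}=\Gamma_{ki}$, $i<k$, are i.i.d. $\mathcal N(\gamma,1)$ variables conditioned to be positive. Let $\nu$ be their variance.

The quadratic and linear parts of $D$ are uncorrelated. The quadratic part has variance $\frac12\big(n-2+(n_+-n_-)^2/n^2\big)$, so $S>0$. For balanced classes, $\mathbb ED=0$ and $\mathbb E\sum_i(\Gamma_i-\bar\Gamma)^2=\nu(n-2)^2/2$, which gives

$$
S=\frac{n-2}2\big(1+\nu J^2(n-2)\big).\tag{2}
$$

## 4. Theoretical Analysis

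We first express the excess error as disagreement with $\operatorname{sgn}T$. We then expand the trained predictor around $T$ and derive the main theorem. Proofs are in the Appendix.

### 4.1 The benchmark

**Lemma 4.1.** *The rule $\operatorname{sgn}T$ is minimax over the direction of $\mu$, among all learning rules. Uniformly in $c>0$,*

$$
R_h(c)=(1+o(1))\,\mathbb E\big[\tanh(\gamma|T|)\,\mathbf 1\{\operatorname{sgn}f_{t_\eta}(x)\ne\operatorname{sgn}T\}\big]+O(h^{-2}).
$$

### 4.2 The predictor between the two scalings

Fix any $0<\varepsilon\le1/(40n)$. We call the range

$$
h^{-1+\varepsilon}\le c\le h^{-1/2-\varepsilon}
$$

the *intermediate window*. In it, put

$$
b=4m/\rho,\qquad \vartheta=b^2+d^{-1/2}+h^{-1/2}.
$$

Here $b$ is the typical movement of a neuron relative to its initial norm, and $\vartheta$ controls the remainders.

**Lemma 4.2.** *In the intermediate window, w.h.p. at time $t_\eta$,*

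$$
\begin{aligned}
\operatorname{av}[\beta_{ji}]&=\tfrac b4\big(1+b\varphi_0J(\Gamma_i-\bar\Gamma)\big)+\tilde O(b\vartheta),\\
\operatorname{av}[s_j\beta_{ji}\beta_{jk}]&=\tfrac{b^2}8\,y_i\,(1+\mathbf 1\{i=k\})\,\mathbf 1\{y_i=y_k\}+\tilde O(b\vartheta).
\end{aligned}
$$

The term containing $J$ comes from ReLUs that switch on during training. Few of them do, but they affect the leading constant of the error.

**Lemma 4.3.** *Let $z^\circ=z-(T/n)\mathbf 1$. In the intermediate window, w.h.p.,*

$$
\frac{2\sqrt d}{m}f_{t_\eta}(x)=(1+\tilde O(b))\,T+b\varphi_0D(z^\circ)+\frac8bN_0+\tilde O(\vartheta).
$$

*Here $N_0=\operatorname{av}[s_j\sigma(\zeta_j)]$, and the $\zeta_j$ are i.i.d. standard normal variables independent of the signs, the sample and the test pair.*

### 4.3 The exact trade-off

**Theorem 4.4.**

*(a) Uniformly over the intermediate window,*

$$
R_h(c)=(1+o(1))\,\gamma P_0\left(\frac{4m^2S}{\pi c^2h^2}+\frac{c^2h}{m^2}\right).\tag{3}
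$$

*(b) For all large $h$, every $c>0$ outside the window has $R_h(c)\ge h^{-1/2+\delta/2}$.*

*(c) If $c\asymp h^{-1}$ or $c\gtrsim h^{-1/2}$, then $R_h(c)\gtrsim1$.*

**The cost of strong feature learning.** Each neuron moves toward those points of its own class on which it is active. This bends the decision boundary and weights the samples unequally. Averaging over neurons does not remove the effect, so the first term of (3) depends only on $ch$.

**The cost of weak feature learning.** The second term comes from the random initial function, which survives on test points and has variance proportional to $c^2h$.

These terms play the roles of over-alignment and over-fitting. They differ from the quantities of those names in YHL, which concern a linear predictor for one class. Our terms describe the network's own classification error.

### 4.4 Consequences for transfer

**Corollary 4.5 (Three-quarter law).** *We have*

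$$
R_h^\star:=\inf_{c>0}R_h(c)=(1+o(1))\,4\gamma P_0\sqrt{\frac{S}{\pi h}} .
$$

*Moreover, $R_h(c)=(1+o(1))R_h^\star$ if and only if $c=(1+o(1))c_\star(h)$, where*

$$
c_\star(h)=m\,(4S/\pi)^{1/4}\,h^{-3/4}.
$$

By (2), the prefactor grows like $\sqrt n$ for balanced classes. For a general power law $c\asymp h^{-a}$ with $1/2<a<1$, equation (3) gives $R_h(c)\asymp h^{-\min(2-2a,\,2a-1)}$.

The alignment lemmas of YHL require $\alpha\sqrt h\lesssim1$, that is, $ch\lesssim1$. The optimum has $c_\star h\asymp h^{1/4}$, so no refinement confined to their range can reach it.

**Corollary 4.6 (Cost of $\mu$P transfer).** *Fix $k\ge1$. Let $h_0\to\infty$, with $h_0\le h\le h_0^k$ and $d\ge h^{1/2+\delta}$. Then*

$$
R_h\Big(c_\star(h_0)\frac{h_0}h\Big)=(1+o(1))\,\frac{1+h_0/h}{2}\,R^\star_{h_0},
\qquad
R_h^\star=(1+o(1))\sqrt{\frac{h_0}h}\;R^\star_{h_0}.
$$

## 5. Conclusion

In the high-dimensional YHL model, an optimal FLS exists for the actual test error, and we have determined its location and its error to leading order. It transfers across widths with exponent $3/4$, and both standard scalings miss the minimax error by a constant.

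**Limitation and future direction.** The sample size is fixed before the limit is taken, and the error is averaged over samples and initializations. We do not treat the regime $d\asymp n^2\log n$ also considered by YHL, or widths of order $d^2$ and beyond. The result rules out $n^{-2}h^{-1}$ as a general law for their model. It does not contradict their CNN measurements, which use other data and minimize test loss. Whether the exponent returns to $1$ at widths beyond $d^2$ remains open.

## Appendix A. Technical Lemmata

### A.1 Gaussian estimates

A superscript $\perp$ denotes the component orthogonal to the training inputs. Define

$$
\xi_j=\sqrt d\,\omega_j\cdot x=\xi_j^\perp+l_j\cdot z,\qquad
\xi_j^\perp=\sqrt d\,\omega_j^\perp\cdot x^\perp,\qquad l_j=K^{-1}A^\top\omega_j .
$$

The normalized final and initial outputs are

$$
F=\frac{\sqrt d}\rho f_{t_\eta}(x)=\operatorname{av}[s_jr_j\sigma(\xi_j+s_j\beta_j\cdot z)],\qquad
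N=\operatorname{av}[s_jr_j(0)\sigma(\xi_j)].
$$

Before conditioning, $\Gamma_{ik}=\gamma+\mu\cdot(G_i+G_k)+G_i\cdot G_k/\sqrt d$ for $i<k$, where the $G_i$ are independent standard Gaussian vectors. These entries have bounded moments and converge jointly to i.i.d. $\mathcal N(\gamma,1)$ variables. Orthogonal separability thus has probability bounded below, and conditioning on it preserves w.h.p. statements. We use four facts.

**(F1)** By Gaussian and chi-square tail bounds, the following hold w.h.p.

- All of $\Gamma_{ik},g_{ji},\xi_j,\xi_j^\perp,z_i$ are $\tilde O(1)$, and $l_j=\tilde O(d^{-1/2})$.
- The norms of $\omega_j,\omega_j^\perp,x,x^\perp$ are $1+\tilde O(d^{-1/2})$.
- $\sqrt d\,A^\top\mu=\gamma\mathbf 1+\tilde O(d^{-1/4})$.

**(F2)** W.h.p., the empirical law of $(s_j,g_j)$ agrees with $\mathrm{Unif}\{\pm1\}\otimes\mathcal N(0,I_n)$ up to $\tilde O(h^{-1/2}+d^{-1/2})$, simultaneously on all axis-parallel boxes. Indeed, given the sample, the $g_j$ are i.i.d. Gaussian with covariance $I+\tilde O(d^{-1/2})$, and boxes have finite VC dimension.

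**(F3)** Given the sample and $y$, we have $z\sim\mathcal N(y\sqrt d\,A^\top\mu,K)$, independently of $x^\perp$ and the initialization. For samples satisfying (F1), its density is $1+o(1)$ times that of $\mathcal N(y\gamma\mathbf 1,I)$, uniformly on $\|z\|\le\log h$.

**(F4)** There are i.i.d. standard normal $\zeta_j$, jointly independent of the sample, the test pair and the inputs of (1), with $\xi_j=\zeta_j+\tilde O(d^{-1/2})$ w.h.p.

To see this, condition on all those variables. The directions $o_j=\omega_j^\perp/\|\omega_j^\perp\|$ remain independent and uniform. Take $\zeta_j=\varrho_j\,o_j\cdot x^\perp/\|x^\perp\|$, where the $\varrho_j$ are auxiliary independent chi variables with $d-n$ degrees of freedom.

### A.2 The flow at every scale

Call $(j,i)$ *matched* if $s_j=y_i$, and *unmatched* otherwise.

**Lemma A.1.** *For any $c>0$, the following hold w.h.p. on $[0,t_\eta]$.*

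1. *We have $r_j\ge1/2$, $r_j\asymp1+\|\beta_j\|$, $r_j\le2e^{2t}$ and $\|\beta_j\|\le e^{2t}-1$.*
2. *The preactivation $p_{ji}$ is nondecreasing for matched pairs and nonincreasing otherwise. Almost everywhere, $\chi_{ji}=\mathbf 1\{p_{ji}>0\}$. Unmatched coefficients are $\tilde O(d^{-1/2})$, and vanish if $g_{ji}<0$.*
3. *For a matched pair, put $H_{ji}=g_{ji}+\sum_{k\ne i}\Gamma_{ik}\beta_{jk}$. If $H_{ji}>0$, then $\chi_{ji}=1$. If $H_{ji}<0$, then $\chi_{ji}=\beta_{ji}=0$.*
4. *We have $s_jy_i[\sigma(p_{ji})-\sigma(p_{ji}(0))]=\beta_{ji}+\tilde O(\|\beta_j\|/\sqrt d)$.*
5. *We have $m_i(0)=\tilde O(\rho/\sqrt{hd})$. Both $t_\eta$ and $\operatorname{av}[\|\beta_j\|^2]^{1/2}$ are $O(\rho^{-1}+h^{-1/2})$.*

*Proof.* Item 1 follows from $r_j=\|\omega_j+s_jA\beta_j\|\ge\|\omega_j^\perp\|$, together with $|\dot r_j|\le2r_j$ and $\sum_i\dot\beta_{ji}\le r_j$.

For item 2, all entries of $K$ are positive and $\dot\beta_j\ge0$. Hence $s_jy_i\dot p_{ji}\ge K_{ii}\dot\beta_{ji}\ge0$. Almost everywhere on $\{p_{ji}=0\}$ we have $\dot p_{ji}=0$, which forces $\chi_{ji}=0$. For an unmatched pair, integration gives $\beta_{ji}\le\sigma(p_{ji}(0))/K_{ii}$.

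For item 3, $\sqrt d\,p_{ji}=H_{ji}+\sqrt d\,K_{ii}\beta_{ji}$ and $H_{ji}$ is nondecreasing. If $p_{ji}$ starts negative, then $\beta_{ji}=0$ until it first reaches zero, and at that time $H_{ji}=0$.

For item 4, the left side has derivative $\chi_{ji}(K\dot\beta_j)_i=\dot\beta_{ji}+\chi_{ji}(\Gamma\dot\beta_j)_i/\sqrt d$. Integrate, using $\dot\beta_j\ge0$.

For item 5, Hoeffding's inequality in the signs bounds $m_i(0)$. Let $u=\operatorname{av}[\|\dot\beta_j\|^2]^{1/2}$. By (F2), each training point has at least $h/5$ matched neurons that start active, and they stay active. While $\hat L>\eta$, some $m_i<m$, so $u\ge q(m)/(2\sqrt5)$. The chain rule gives

$$
-\frac{d\hat L}{dt}=\sum_j(\|\dot w_j\|^2+\dot v_j^2)\ge\frac\rho2u^2 .
$$

Therefore $t_\eta\lesssim\int_0^{t_\eta}u\lesssim\int_0^{t_\eta}u^2\lesssim\hat L(0)/\rho\lesssim\rho^{-1}+h^{-1/2}$. Minkowski's inequality bounds $\operatorname{av}[\|\beta_j\|^2]^{1/2}$ by $\int u$. ∎

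## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

By rotation invariance, neither error in Definition 3.1 depends on the direction of $\mu$. We may therefore draw that direction uniformly. Let $a=\sum_iy_ix_i$, and for $o$ uniform on the unit sphere put

$$
\Psi_d(k)=\mathbb E\,e^{ko_1}=\sum_{l\ge0}\frac{(k^2/4)^l}{l!\,(d/2)_l},
$$

where $(\cdot)_l$ is the rising factorial. The posterior log-odds of $y$ are

$$
\Lambda=\log\Psi_d(k_+)-\log\Psi_d(k_-),\qquad k_\pm=d\|\mu\|\,\|a\pm x\|.
$$

Conditioning on an event of the sample does not change this formula. Since $\Psi_d$ increases on $[0,\infty)$, the sign of $\Lambda$ is that of $T$. Thus $\operatorname{sgn}T$ is a Bayes rule with constant risk, so it is minimax, and

$$
R_h(c)=\mathbb E\big[\tanh(|\Lambda|/2)\,\mathbf 1\{\operatorname{sgn}F\ne\operatorname{sgn}T\}\big].
$$

The series gives $\Psi_d'=(k/d)\Psi_{d+2}$ and $\Psi_d-\Psi_{d+2}=k^2\Psi_{d+4}/(d(d+2))$. Hence

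$$
\frac kd\Big(1-\frac{k^2}{d^2}\Big)\le(\log\Psi_d)'(k)\le\frac kd .
$$

W.h.p. $k_\pm^2/d^2=O(d^{-1/2})$. Integrating gives $\Lambda=(1+o(1))(k_+^2-k_-^2)/(2d)=(2+o(1))\gamma T$. ∎

### B.2 Proof of Lemma 4.2

Lemma A.1 gives $t_\eta\lesssim b$ and $\|\beta_j\|\lesssim b$ for all $j$. By (1),

$$
r_j-r_j(0)=\tfrac12\|\beta_j\|^2+\tilde O(b\vartheta),\qquad r_j=1+\tilde O(\vartheta).\tag{4}
$$

**Step 1: margins.** Write

$$
m_i=m_i(0)+\rho\operatorname{av}\big[r_j(0)s_jy_i(\sigma(p_{ji})-\sigma(p_{ji}(0)))\big]+\rho\operatorname{av}\big[(r_j-r_j(0))s_jy_i\sigma(p_{ji})\big].
$$

The first term is $\tilde O(d^{-1/2})$, because $\rho\le\sqrt h$. The last is $\tilde O((b+\vartheta)^2)=\tilde O(\vartheta)$. Applying item 4 to the middle term gives, uniformly in time,

$$
m_i=\rho\operatorname{av}[\beta_{ji}]+\tilde O(\vartheta).\tag{5}
$$

In particular, the margins are bounded and $q_i\asymp1$.

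**Step 2: counting active neurons.** Let $Q_i(t)=\int_0^tq_i$. Three kinds of pairs contribute to $\operatorname{av}[\beta_{ji}]$.

*Matched, with $g_{ji}>0$.* These are always active, so $\beta_{ji}=Q_i+\tilde O(b\vartheta)$. By (F2) they contribute $Q_i/4+\tilde O(b\vartheta)$.

*Unmatched, with $g_{ji}>0$.* Here $p_{ji}=g_{ji}/\sqrt d-\beta_{ji}+\tilde O(b/\sqrt d)$, and $\beta_{ji}$ freezes when $p_{ji}$ reaches zero. Thus $\beta_{ji}=\min(Q_i,g_{ji}/\sqrt d)+\tilde O(b\vartheta)$. By (F2) they contribute

$$
\frac12\int_0^{Q_i}\Phi(-\sqrt d\,u)\,du+\tilde O(b\vartheta).
$$

*Matched, with $g_{ji}<0$.* By item 3, such a pair can activate only if $|g_{ji}|=\tilde O(b)$. Neurons with two coordinates this small form a fraction $\tilde O(\vartheta)$, and we discard them. Every remaining candidate satisfies

$$
H_{ji}=g_{ji}+\sum_{k\sim i}\Gamma_{ik}Q_k\mathbf 1\{g_{jk}>0\}+\tilde O(\vartheta).
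$$

Apply item 3 and sum (F2) over the sign patterns of $(g_{jk})_{k\sim i}$. The active pairs of this kind make up a fraction $\frac{\varphi_0}4\sum_{k\sim i}\Gamma_{ik}Q_k+\tilde O(\vartheta)$ of all neurons. Their coefficients grow at rate $(1+\tilde O(\vartheta))q_i$, so they contribute

$$
\frac{\varphi_0}4\sum_{k\sim i}\Gamma_{ik}\int Q_k\,dQ_i+\tilde O(b\vartheta).
$$

Now set $\tau=\rho t/4$, which is $O(1)$, and $X_i=\rho Q_i/4$. Inserting the three contributions in (5) yields

$$
\frac{dX_i}{d\tau}=q(m_i),\qquad
m_i=V(X_i)+\frac{4\varphi_0}\rho\sum_{k\sim i}\Gamma_{ik}\int X_k\,dX_i+\tilde O(\vartheta),\tag{6}
$$

where $V(X)=\int_0^X\big(1+2\Phi(-4\sqrt d\,u/\rho)\big)\,du$.

**Step 3: solving (6).** Put $\lambda=\min(1,\rho/\sqrt d)$. Then $b\lambda\lesssim\vartheta$, and $V(X)=X+O(\lambda)$ for bounded $X\ge0$. Let $\bar X$ solve $d\bar X/d\tau=q(V(\bar X))$ with $\bar X(0)=0$.

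Since $V$ is Lipschitz, Grönwall's inequality gives $X_i-\bar X=\tilde O(b+\vartheta)$. Consequently $\int X_k\,dX_i=\bar X^2/2+\tilde O(b+\vartheta)$. Define

$$
\kappa_i=2\varphi_0\Gamma_i/\rho,\qquad Y_i=X_i-\bar X+\kappa_i\bar X^2 .
$$

Both $X_i$ and $\bar X$ are $\gtrsim\tau$. The mean value theorem for $V$ therefore gives

$$
m_i=V(\bar X)+Y_i+E_i,\qquad
|E_i|\le\tilde O(\vartheta)+\tilde O(b)\,\Phi\big(-\sqrt d\,\tau/(C\rho)\big).
$$

Since $b\lambda\lesssim\vartheta$, we have $\int|E_i|\,d\tau=\tilde O(\vartheta)$, and $E_i=\tilde O(\vartheta)$ whenever $\tau\gtrsim1$. Taylor expansion of $q$ now gives

$$
\frac{dY_i}{d\bar X}=\frac{q'(\bar X)}{q(\bar X)}Y_i+2\kappa_i\bar X+O(|E_i|)+\tilde O(\vartheta).
$$

Here replacing $V(\bar X)$ by $\bar X$ in the coefficient costs $O(\lambda|Y_i|)=\tilde O(\vartheta)$. Solving this linear equation from $Y_i(0)=0$,

$$
Y_i=2\kappa_i\,q(\bar X)\int_0^{\bar X}\frac{u}{q(u)}\,du+\tilde O(\vartheta).\tag{7}
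$$

**Step 4: the stopping time.** Since $\hat L(0)=\log2+o(1)>\eta$, we have $\hat L(t_\eta)=\eta$. The margins differ from $V(\bar X)$ by $\tilde O(b+\vartheta)$, so $V(\bar X)=m+\tilde O(b+\vartheta)$ at that time. It follows that

$$
\tau\gtrsim1,\qquad \bar X=m+\tilde O(b+\vartheta+\lambda),\qquad Q_i=b+\tilde O(\vartheta).
$$

Equation (7) becomes $Y_i=mb\varphi_0J\Gamma_i+\tilde O(\vartheta)$. Expanding the loss around $m$ shows that the mean margin is $m+\tilde O(\vartheta)$. Hence

$$
m_i=m\big(1+b\varphi_0J(\Gamma_i-\bar\Gamma)\big)+\tilde O(\vartheta),
$$

and (5) gives the first claim.

Outside a fraction $\tilde O(b+\vartheta)$ of the neurons, $\beta_{ji}=b\,\mathbf 1\{s_j=y_i,\ g_{ji}>0\}+\tilde O(\vartheta)$ for all $i$. The exceptional neurons contribute $\tilde O(b^2(b+\vartheta))=\tilde O(b\vartheta)$ to the second moments. The second claim follows from (F2). ∎

### B.3 Proof of Lemma 4.3

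Put $u_j=s_j\beta_j\cdot z=\tilde O(b)$, and decompose

$$
F=N+\operatorname{av}\big[s_j(r_j-r_j(0))\sigma(\xi_j+u_j)\big]+\operatorname{av}\big[s_jr_j(0)(\sigma(\xi_j+u_j)-\sigma(\xi_j))\big].
$$

*First term.* The signs are independent of $(r_j(0),\xi_j,\zeta_j)_j$. Hoeffding's inequality gives $N-N_0=\tilde O(1/\sqrt{hd})=\tilde O(b\vartheta)$.

*Second term.* By (4), (F4) and concentration in the $\zeta_j$, this term equals $\frac{\varphi_0}2\operatorname{av}[s_j\|\beta_j\|^2]+\tilde O(b\vartheta)$.

*Third term.* Replacing $r_j(0)$ by $1$ costs $\tilde O(b\vartheta)$. Replacing $\xi_j$ by $\zeta_j$ changes a summand by $\tilde O(\min(b,d^{-1/2}))$, and only when $|\zeta_j|=\tilde O(b+d^{-1/2})$. Such neurons form a fraction $\tilde O(b+\vartheta)$, so the total cost is again $\tilde O(b\vartheta)$. Define

$$
\psi(u)=\mathbb E\,\sigma(\zeta+u)=\varphi_0+\tfrac12u+\tfrac{\varphi_0}2u^2+O(u^4).
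$$

By (F4) and Hoeffding's inequality, the third term is $\operatorname{av}[s_j(\psi(u_j)-\psi(0))]+\tilde O(b\vartheta)$.

Altogether,

$$
F=N_0+\tfrac12\operatorname{av}[\beta_j]\cdot z+\tfrac{\varphi_0}2\operatorname{av}\big[s_j(\|\beta_j\|^2+(\beta_j\cdot z)^2)\big]+\tilde O(b\vartheta).
$$

Let $T_\pm=\sum_{y_i=\pm1}z_i$. Lemma 4.2 gives

$$
\operatorname{av}[s_j\|\beta_j\|^2]=\tfrac{b^2}4(n_+-n_-),\qquad
\operatorname{av}[s_j(\beta_j\cdot z)^2]=\tfrac{b^2}8\Big(T_+^2-T_-^2+\sum_iy_iz_i^2\Big),
$$

both up to $\tilde O(b\vartheta)$. Substitute these and the formula for $\operatorname{av}[\beta_j]$, then multiply by $8/b$. The quantities $T_+^2-T_-^2$, $\bar\Gamma T$ and $D(z)-D(z^\circ)$ are all $\tilde O(|T|)$, so they are absorbed in $(1+\tilde O(b))T$. Finally, $8F/b=2\sqrt d\,f_{t_\eta}(x)/m$. ∎

### B.4 Proof of Theorem 4.4(a)

Let

$$
\Delta=b\varphi_0D(z^\circ)+8N_0/b,\qquad \bar\Delta=b+\frac1{b\sqrt h}.
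$$

In the window, $h^{-1/4}\le\bar\Delta\lesssim h^{-\varepsilon}$ and $\vartheta\lesssim\bar\Delta\,h^{-\min(\varepsilon,\delta/2)}$. W.h.p. $\Delta=\tilde O(\bar\Delta)$. Since $b\bar\Delta\le\vartheta$, Lemma 4.3 gives

$$
\operatorname{sgn}F=\operatorname{sgn}\big(T+\Delta+\tilde O(\vartheta)\big).
$$

The two classifiers therefore disagree when $T$ lies between $0$ and $-\Delta$, up to moving the endpoints by $\tilde O(\vartheta)$.

By (F3), we may evaluate the resulting upper and lower bounds with $z\sim\mathcal N(y\gamma\mathbf 1,I)$. This costs a factor $1+o(1)$ and an additive $O(h^{-2})$. Under that law, $T$ is independent of $\Delta$ and has density $(1+o(1))P_0$ near zero. Lemma 4.1 yields

$$
R_h(c)=(1+o(1))\frac{\gamma P_0}2\,\mathbb E\Delta^2+o(\bar\Delta^2).
$$

The discarded events contribute $o(\bar\Delta^2)$ to $\mathbb E\Delta^2$ by Cauchy–Schwarz, because $\mathbb E\Delta^4\lesssim\bar\Delta^4$.

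The variable $N_0$ is centered, has variance $1/(2h)$, and is independent of $D(z^\circ)$. The convergence of $\Gamma$ in A.1 gives $\mathbb ED(z^\circ)^2\to S$. Hence

$$
\mathbb E\Delta^2=\frac{b^2(S+o(1))}{2\pi}+\frac{32}{b^2h}\asymp\bar\Delta^2 .
$$

Substituting $b=4m/(ch)$ proves (3). ∎

### B.5 Proof of Theorem 4.4(b) and (c)

On any fixed ball, the conditional density of $z$ is $\gtrsim1$ by (F3), and $\tanh(\gamma|T|)\gtrsim|T|$. We combine these facts with Lemma 4.1 in three ranges.

**Weak feature learning: $\rho\ge h^{1/2-\varepsilon}$.** Let $B=\rho^{-1}+h^{-1/2}$. By (1), $|r_j-r_j(0)|\lesssim\|\beta_j\|^2+\tilde O(\|\beta_j\|/\sqrt d)$. Item 5 of Lemma A.1 then gives, w.h.p.,

$$
|F-N|\le\tilde O(B^2+B/\sqrt d)+CB\|z\|=o(h^{-1/2})+CB\|z\|.
$$

Given the sample and a test point of norm $1+o(1)$, the law of $\sqrt hN$ tends to $\mathcal N(0,1/2)$. With conditional probability at least $1/3$, we thus have $-N\operatorname{sgn}T\ge0.1/\sqrt h$. In that case $F$ disagrees with $T$ whenever $\|z\|\le u:=\min(1,\rho/\sqrt h)/C'$, for a large constant $C'$. Integrating $|T|$ over this ball gives

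$$
R_h(c)\gtrsim\min(1,\rho/\sqrt h)^{n+1}.\tag{8}
$$

**Near the mean-field scale: $h^{-\varepsilon}\le\rho\le h^\varepsilon$.** We show that the predictor is curved along the hyperplane $T=0$. Put $M=\max(\rho,1/\rho)$, so that $\operatorname{av}[\|\beta_j\|^2]\lesssim M^2$.

For $t\le1$, item 1 gives $|m_i|\lesssim\rho\,(t+\tilde O(d^{-1/2}))$. The margins therefore stay below $m/2$ for a time $\gtrsim1/M$, and $\int_0^{t_\eta}q_1\gtrsim1/M$.

By (F2), more than $0.03h$ neurons have $s_j=1$, $g_{j1}>0$ and $g_{j2}<-1$. By Markov's inequality, at least $0.02h$ of them also have $\|\beta_j\|\le C_0M$, for a suitable constant $C_0$.

Restrict to samples with $\Gamma_{2k}\le1/(nC_0M)$ for all $k\ne2$. This event has probability $\gtrsim M^{-(n-1)}$. Indeed, before conditioning on separability and given the other inputs, $(\Gamma_{2k})_{k\ne2}$ has a Gaussian density bounded below near zero, as in (F3). On this event, item 3 shows that the $0.02h$ neurons satisfy

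$$
\beta_{j2}=0,\qquad 1/M\lesssim\beta_{j1}\le C_0M .
$$

Define $\bar F(z)=\operatorname{av}[s_jr_j\psi(s_j\beta_j\cdot z)]$. This function is fixed by training and is $O(M^2)$-Lipschitz. By (F4) and Gaussian concentration, w.h.p.

$$
|F-\bar F(z)|=\tilde O(Mh^{-1/4})=o(M^{-4}).
$$

Let $e_1,e_2$ be coordinate vectors. Since $\psi''=\varphi$, for $|u|\le1/M$ we have

$$
\frac{d^2}{du^2}\bar F(u(e_1-e_2))
=\operatorname{av}\big[s_jr_j(\beta_{j1}-\beta_{j2})^2\varphi(u(\beta_{j1}-\beta_{j2}))\big]\gtrsim M^{-2}.
$$

The inequality holds because negative neurons are unmatched with points 1 and 2, and so subtract only $\tilde O(M/d)$.

Taking a second difference, $|\bar F|\gtrsim M^{-4}$ at one of the points $0,\pm(e_1-e_2)/M$. All three lie on $T=0$. On a ball of radius $\gtrsim M^{-6}$ around that point, $\bar F$ keeps its sign and its order of magnitude. On half of the ball this sign is opposite to that of $T$. Therefore

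$$
R_h(c)\gtrsim M^{-(n-1)}M^{-6(n+1)}=M^{-(7n+5)}.\tag{9}
$$

**Strong feature learning: $\rho\le h^{-\varepsilon}$.** We find a region on which all large neurons are silent. Item 1 gives $|m_i|\le8\rho e^{4t}=o(1)$ up to time $(\varepsilon/8)\log h$. Training lasts at least that long, with $q_i\gtrsim1$ during this period. A matched pair with $g_{ji}>0$ then has $\dot\beta_{ji}\gtrsim1+\beta_{ji}$, so $\beta_{ji}(t_\eta)\ge h^{1/C}$.

Set $z_i^*=-2n_-$ on the positive class and $z_i^*=2n_+$ on the negative class. Then $\sum_iz_i^*=0$. On the unit ball $\mathcal B$ around $z^*$, we have $y_iz_i\le-1$ for every $i$. Regard $F$ as a function of $z$, with $x^\perp$ fixed. On $\mathcal B$, the preactivations satisfy

$$
\xi_j^\perp+(l_j+s_j\beta_j)\cdot z\le\tilde O(1)-\|\beta_j\| .
$$

Only neurons with $\|\beta_j\|=\tilde O(1)$ contribute there, and all their matched $g_{ji}$ are nonpositive.

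By item 2, there is a threshold $\theta=\tilde O(d^{-1/2})$ that exceeds the total contribution of unmatched coefficients to any $H_{ji}$. Call a neuron *dormant* if all its matched $g_{ji}$ are below $-\theta$. A dormant neuron never activates on a matched point, since $H_{ji}$ would still be negative at the first such time. It therefore has $\|\beta_j\|=\tilde O(d^{-1/2})$ and $r_j\asymp1$. By (F2), a constant fraction of the neurons are dormant.

Every other contributing neuron has some $|g_{ji}|\le\theta$. By Bernstein's inequality, these form a fraction $\tilde O(d^{-1/2}+h^{-1})$. Hence, w.h.p., $F$ is $L$-Lipschitz on $\mathcal B$ with

$$
L=\tilde O(d^{-1/2}+h^{-1}).
$$

Fix $z_0$ on $T=0$ with $\|z_0-z^*\|\le1/2$. Condition on everything except the directions $o_j$ of the dormant neurons. Their summands in $F(z_0)$ are independent, with variances $\asymp1$ and bounded third moments. By the Berry–Esseen theorem, $|F(z_0)|\ge1/(C\sqrt h)$ with probability at least $1/2$, whatever the other summands are.

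When this holds, $F$ has constant sign on the segment through $z_0$ normal to the hyperplane, of half-length $u=\frac12\min(1,1/(C\sqrt hL))$. The integral of $|T|$ over the half with the wrong sign is $\gtrsim u^2$. Integrating over $z_0$, using (F3) and Fubini's theorem, gives

$$
R_h(c)\ge\frac{\min(1,d/h)}{(\log h)^C}\ge\frac{h^{-1/2+\delta}}{(\log h)^C}.\tag{10}
$$

In each of (8)–(10), the $O(h^{-2})$ failure probabilities are negligible. Since $(7n+5)\varepsilon<1/4$ and $\delta\le1/2$, the three bounds prove (b). Bounds (8) and (9) prove (c). ∎

### B.6 Proofs of Corollaries 4.5 and 4.6

Equation (3) can be rewritten as

$$
R_h(c)=(1+o(1))\,2\gamma P_0\sqrt{\frac S{\pi h}}\left(\frac{c_\star(h)^2}{c^2}+\frac{c^2}{c_\star(h)^2}\right).
$$

The bracket is at least $2$, and it tends to $2$ exactly when $c/c_\star(h)\to1$. The value $c_\star(h)$ lies in the window, and Theorem 4.4(b) excludes every $c$ outside it. This proves Corollary 4.5.

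The transferred multiplier has $ch=c_\star(h_0)h_0\asymp h_0^{1/4}$. It lies in the window at width $h$ once we choose $\varepsilon<1/(4k)$. At width $h_0$, the two terms of (3) are equal. Transfer leaves the first unchanged and multiplies the second by $h_0/h$. This gives the first identity of Corollary 4.6, and the second follows from Corollary 4.5. ∎
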